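\documentclass[12pt]{article}

\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{\bf A Short Proof of Uniform Risk Consistency\\ for Regularized Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Researchers who estimate many parameters at once commonly shrink their estimates and let the data decide by how much. \citet{AK} showed that ridge, lasso, and pretest, tuned by Stein's unbiased risk estimate or by cross-validation, perform asymptotically as well as under the best infeasible tuning, uniformly over data generating processes. This article gives a short and self-contained proof. By the fundamental theorem of calculus, the squared error of a monotone shrinkage rule is an integral of weighted indicators of nested sets. After symmetrization, sums over nested sets are partial sums of a random walk. The resulting bound covers compound loss and both tuning criteria, with no discretization of the regularization parameter. It also removes one of the four conditions of the original convergence theorem and supplies an explicit rate.
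\end{abstract}

\section{Introduction}

Studies of teachers, neighborhoods, or subgroups in an experiment produce long lists of noisy estimates. Shrinking these estimates can greatly reduce their mean squared error, but the best amount of shrinkage depends on the unknown parameters. The main theoretical result of \citet{AK}, henceforth AK, is that little is lost by choosing this amount from the data when the list is long.\footnote{All references to numbered results and proofs in AK are to the March 2017 version.} The purpose of this article is to make the proof of that result as simple as possible.

\paragraph{Setup}
Observations $X_1,\ldots,X_n$ have unknown means $\mu_1,\ldots,\mu_n$. Each $\mu_i$ is estimated by $m(X_i,\lambda)$, which moves monotonically from $X_i$ to zero as the regularization parameter $\lambda$ goes from zero to infinity. The researcher picks $\lambda$ by minimizing Stein's unbiased risk estimate (SURE) or a cross-validation (CV) criterion.

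\paragraph{Data-driven choice of regularization parameters}
AK prove that the loss and risk of the tuned estimator approach the smallest values attainable by any $\lambda$, uniformly over a class of distributions with bounded fourth moments. The work lies in showing that the loss and the tuning criterion both converge uniformly in $\lambda$. For the loss, this is their Theorem 3. They prove it by bracketing the loss between the points of a finite grid. The existence of a suitable grid is a condition of the theorem, which is then checked separately for ridge, lasso, and pretest. SURE and CV each call for a further argument.

\paragraph{The argument}
We replace these steps by the identity
\begin{equation}
\label{eq:identity}
(m(x,\lambda)-y)^2=y^2+\int_0^1 2x(ux-y)\,1\big(|m(x,\lambda)|>u|x|\big)\,du.
\end{equation}
On the right-hand side, $\lambda$ appears only in the indicator. For fixed $u$, raising $\lambda$ can only remove observations from a sample sum of the integrand. Once random signs are attached to the observations, the supremum over $\lambda$ is therefore at most the maximum of a random walk. Setting $y$ equal to the true mean, to the observation itself, or to a held-out observation gives compound loss, the residual term of SURE, and the CV criterion, respectively.

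\paragraph{Roadmap}
Section \ref{sec:setup} fixes notation and reviews earlier work. Section \ref{sec:results} states the results, which imply Theorems 2, 3, and 4, Corollary 1, and Lemmas 2 and 4 of AK. Section \ref{sec:discussion} notes two extensions and compares the proofs, and Section \ref{sec:conclusion} sums up. Complete proofs are in the appendix.

\section{Setup}
\label{sec:setup}

The pairs $(X_i,\mu_i)$, $i=1,\ldots,n$, are independent draws from a distribution $\pi$ with $E_\pi[X|\mu]=\mu$. The distribution $\pi$ ranges over a class $\mathcal Q$ such that, for some finite constant $M$,
\begin{equation}
\label{eq:moments}
\sup_{\pi\in\mathcal Q}E_\pi[X^4]\leq M.
\end{equation}
We write $\|\xi\|=(E[\xi^2])^{1/2}$. A sequence $\xi_n$ \emph{vanishes uniformly} if $\sup_{\pi\in\mathcal Q}P_\pi(|\xi_n|>\epsilon)\to0$ for every $\epsilon>0$. Suprema and infima over $\lambda$ are taken over $[0,\infty]$.\footnote{Functions, including indicators of sets indexed by $\lambda$, are taken to be jointly Borel in their arguments. Suprema over $\lambda$ are then measurable for the completed probability measure \citep[Section 13.2]{Dudley}. For ridge, lasso, and pretest, right-continuity in $\lambda$ reduces the suprema in Theorem \ref{thm:main} and its proof to countable ones.}

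\paragraph{Componentwise estimators}
We assume throughout that, for every $x$,
\begin{equation}
\label{eq:monotone}
m(x,\lambda)\text{ is monotone in }\lambda,\qquad m(x,0)=x,\qquad m(x,\infty)=0.
\end{equation}
Assumptions \eqref{eq:moments} and \eqref{eq:monotone} are conditions 1 to 3 of AK's Theorem 3, where the value at $\lambda=\infty$ is expressed as a limit. We do not impose their condition 4. The leading examples are
\begin{align*}
m_R(x,\lambda)&=x/(1+\lambda)&&\text{(ridge)}\\
m_L(x,\lambda)&=\operatorname{sign}(x)\max\{|x|-\lambda,0\}&&\text{(lasso)}\\
m_{PT}(x,\lambda)&=x\,1(|x|>\lambda)&&\text{(pretest).}
\end{align*}

\paragraph{Loss and risk}
Compound loss and integrated risk are
\[
L_n(\lambda)=\frac1n\sum_{i=1}^n(m(X_i,\lambda)-\mu_i)^2,\qquad
\bar R_\pi(\lambda)=E_\pi[(m(X,\lambda)-\mu)^2].
\]

\paragraph{Regularization parameter}
As in AK, $\widehat\lambda_n$ denotes a minimizer of a criterion $r_n(\lambda)$, which estimates $\bar R_\pi(\lambda)$ up to an additive constant $\bar v_\pi$. The integrated risk of the tuned estimator is $E_\pi[L_n(\widehat\lambda_n)]$. Its performance is governed by two approximation errors,
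\[
\Gamma_n=\sup_\lambda\big|L_n(\lambda)-\bar R_\pi(\lambda)\big|,\qquad
\Delta_n=\sup_\lambda\big|r_n(\lambda)+\bar v_\pi-\bar R_\pi(\lambda)\big|.
\]

\subsection{Statistical literature}

SURE is due to \citet{Stein} and was applied to soft thresholding by \citet{DJ}. The version for pretest used below is that of AK. Deducing oracle properties from uniform convergence is standard. \citet[Section 2.2]{GIKL} survey this approach, and obtain faster rates for other classes of estimators by localization.

The closest precedent for our use of a random walk is in \citet{XKB}, who build on \citet{Li}. They study linear shrinkage, sort the components by their known variances, and apply the maximal inequality of \citet{Doob}. For nonlinear rules the relevant order depends on the observations, and so we symmetrize first. Symmetrization is a textbook device \citep[Lemma 2.3.1]{VW}, and its combination with sorting is familiar from the study of empirical distribution functions.

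Averages of monotone random functions have a literature of their own. They are covered by the general theory in \citet{Pollard} and \citet{VW}, from which our Theorem \ref{thm:main} could be derived, with an unspecified constant, by way of entropy bounds and chaining. For bounded monotone functions, \citet[Appendix B]{KPST} and \citet{NPABJ} prove inequalities of the Dvoretzky--Kiefer--Wolfowitz type. \citet[Appendix G.8]{LDT} reduce such functions to indicators by an auxiliary randomization and Jensen's inequality. Equation \eqref{eq:identity} applies the same layer-cake idea, with signed weights, to a loss that is neither bounded nor monotone. Our tools are thus classical. The contribution is the reduction of AK's results to them through \eqref{eq:identity}, which needs no entropy bound, exponential inequality, or truncation.

\section{Data-driven choice of regularization parameters}
\label{sec:results}

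We first treat a general criterion $r_n$, and then specialize to SURE and CV.

\subsection{Uniform loss and risk consistency}

The starting point is the usual comparison between the minima of nearby functions. It is the content of AK's Theorem 2, and it holds for any $m$ with finite risk.

\begin{proposition}[Uniform loss consistency]
\label{prop:basic}
Let $\rho_n=\bar R_\pi(\widehat\lambda_n)-\inf_\lambda\bar R_\pi(\lambda)$. Then $0\leq\rho_n\leq2\Delta_n$, and
\[
0\leq L_n(\widehat\lambda_n)-\inf_\lambda L_n(\lambda)\leq2\Gamma_n+\rho_n,\qquad
\big|L_n(\widehat\lambda_n)-\inf_\lambda\bar R_\pi(\lambda)\big|\leq\Gamma_n+\rho_n.
\]
In particular, $L_n(\widehat\lambda_n)-\inf_\lambda L_n(\lambda)$ vanishes uniformly if $\Gamma_n$ and $\Delta_n$ do.
\end{proposition}

It remains to control $\Gamma_n$ and $\Delta_n$. Our main theorem serves both purposes, because it measures squared error relative to an arbitrary target $Y_i$, which may depend on $X_i$ in any way. For random vectors $Z_1,\ldots,Z_n$ and a function $g(z,\lambda)$, write
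\[
D_n(g)=\sup_\lambda\left|\frac1n\sum_{i=1}^n\Big(g(Z_i,\lambda)-E[g(Z_i,\lambda)]\Big)\right|.
\]

\begin{theorem}[Uniform $L^2$-convergence]
\label{thm:main}
Let $m$ satisfy \eqref{eq:monotone}. Let $Z_i=(X_i,Y_i)$, $i=1,\ldots,n$, be independent pairs with $E[X_i^4]\leq M$ and $E[Y_i^4]\leq M$, and let $q(x,y,\lambda)=(m(x,\lambda)-y)^2$. Then
\[
\|D_n(q)\|\leq13\sqrt{M/n}.
\]
In particular, under \eqref{eq:moments},
\begin{equation}
\label{eq:l2}
\sup_{\pi\in\mathcal Q}E_\pi\Big[\sup_\lambda\big(L_n(\lambda)-\bar R_\pi(\lambda)\big)^2\Big]\leq\frac{169\,M}{n}.
\end{equation}
\end{theorem}

Equation \eqref{eq:l2} contains AK's Theorem 3 and Lemma 2. The order $1/n$ cannot be improved, since at $\lambda=\infty$ alone the mean squared deviation is $\operatorname{var}_\pi(\mu^2)/n$. The proof consists of applying the following lemma under the integral sign in \eqref{eq:identity}.

\begin{lemma}[Nested sets]
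\label{lem:nested}
Let $Z_1,\ldots,Z_n$ be independent, and let $g(z,\lambda)=w(z)1(z\in A_\lambda)$, where the sets $A_\lambda$ decrease as $\lambda$ increases and $\|w(Z_i)\|\leq c$ for all $i$. Then $\|D_n(g)\|\leq4c/\sqrt n$.
\end{lemma}

Together, Proposition \ref{prop:basic} and Theorem \ref{thm:main} give a finite-sample form of AK's Corollary 1.

\begin{corollary}[Uniform risk consistency]
\label{cor:risk}
Assume \eqref{eq:moments} and \eqref{eq:monotone}, and let $\eta_n=\sup_{\pi\in\mathcal Q}E_\pi[\min\{2\Delta_n,\sqrt M\}]$. For every $\pi\in\mathcal Q$,
\begin{align}
E_\pi\big[L_n(\widehat\lambda_n)-\inf_\lambda L_n(\lambda)\big]&\leq26\sqrt{M/n}+\eta_n,\label{eq:loss}\\
\big|E_\pi[L_n(\widehat\lambda_n)]-\inf_\lambda\bar R_\pi(\lambda)\big|&\leq13\sqrt{M/n}+\eta_n.\label{eq:risk}
\end{align}
If $\Delta_n$ vanishes uniformly, then $\eta_n\to0$.
\end{corollary}

\subsection{Stein's unbiased risk estimate}

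Suppose that $X|\mu\sim N(\mu,1)$. The marginal density of $X$ is then $f_\pi(x)=E_\pi[\phi(x-\mu)]$, with $\phi$ the standard normal density. Given an estimator $\widehat f$ of $f_\pi$, the SURE criterion is
\[
r_n(\lambda)=\frac1n\sum_{i=1}^n(m(X_i,\lambda)-X_i)^2+2p_n(\lambda),
\]
where $p_n(\infty)=0$ and, for finite $\lambda$,
\[
p_n(\lambda)=
\begin{cases}
1/(1+\lambda)&\text{(ridge)}\\[1ex]
\frac1n\sum_{i=1}^n1(|X_i|>\lambda)&\text{(lasso)}\\[1ex]
\frac1n\sum_{i=1}^n1(|X_i|>\lambda)+\lambda\big(\widehat f(\lambda)+\widehat f(-\lambda)\big)&\text{(pretest).}
\end{cases}
\]
Set $e_n=0$ for ridge and lasso, and $e_n=\sup_x|x|\,|\widehat f(x)-f_\pi(x)|$ for pretest.

\begin{corollary}[SURE]
\label{cor:sure}
Assume \eqref{eq:moments} and $X|\mu\sim N(\mu,1)$, and let $\bar v_\pi=-1$. For ridge, lasso, and pretest, $\Delta_n\leq B_n+4e_n$, where $\|B_n\|\leq(13\sqrt M+8)/\sqrt n$ for every $\pi\in\mathcal Q$.
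\end{corollary}

Hence $\Delta_n$ vanishes uniformly for ridge and lasso, and SURE is uniformly loss and risk consistent. The same holds for pretest when $e_n$ vanishes uniformly, which is the condition on $\widehat f$ in AK's Lemma 4.

\subsection{Cross-validation}

Now drop normality, and let $\pi$ be the distribution of i.i.d.\ vectors $(x_{1i},\ldots,x_{ki},\mu_i,\sigma_i)$ with $k\geq2$. Given $(\mu_i,\sigma_i)$, the measurements $x_{1i},\ldots,x_{ki}$ are i.i.d.\ with mean $\mu_i$ and variance $\sigma_i^2$. Let $X_i$ be the average of the first $k-1$ measurements, and define loss and risk in terms of this $X_i$. The last measurement is held out to form the criterion
\[
r_n(\lambda)=\frac1n\sum_{i=1}^n(m(X_i,\lambda)-x_{ki})^2.
\]

\begin{corollary}[Cross-validation]
\label{cor:cv}
Assume \eqref{eq:monotone} and $\sup_{\pi\in\mathcal Q}E_\pi[x_{1i}^4]\leq M$, and let $\bar v_\pi=-E_\pi[\sigma^2]$. Then $E_\pi[\Delta_n^2]\leq169M/n$ for every $\pi\in\mathcal Q$. The left-hand sides of \eqref{eq:loss} and \eqref{eq:risk} are at most $52\sqrt{M/n}$ and $39\sqrt{M/n}$, respectively.
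\end{corollary}

This gives both conclusions of AK's Theorem 4, and extends them from ridge, lasso, and pretest to every monotone shrinkage rule.

\section{Discussion and Extensions}
\label{sec:discussion}

\subsection{Fixed means and heteroskedasticity}

Theorem \ref{thm:main} does not require identical distributions. It therefore applies when $\mu_1,\ldots,\mu_n$ are constants and the $X_i$ are independent with arbitrary distributions satisfying $E[X_i]=\mu_i$ and $E[X_i^4]\leq M$. The bound in \eqref{eq:l2} then holds with compound risk, $E[L_n(\lambda)]$, in place of integrated risk.

\subsection{Other loss functions}

The square plays no special role in \eqref{eq:identity}. For a loss $\ell(t,y)$ that is locally absolutely continuous in $t$, with derivative $\ell'(t,y)$, replace $y^2$ by $\ell(0,y)$ and $2x(ux-y)$ by $x\ell'(ux,y)$. For i.i.d.\ pairs and $q(x,y,\lambda)=\ell(m(x,\lambda),y)$, the same proof gives
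\[
\sqrt n\,\|D_n(q)\|\leq\|\ell(0,Y)\|+4\int_0^1\|X\ell'(uX,Y)\|\,du
\]
whenever the right-hand side is finite. For absolute error and $Y=\mu$, the right-hand side is at most $5\|X\|$.

\subsection{Comparison with Abadie and Kasy (2017)}

Table \ref{tab:compare} lists the steps of the original argument and their replacements. The tools we add are symmetrization and Doob's inequality for a sum of random signs. Both are derived in full within the proof of Lemma \ref{lem:nested}.

\begin{table}[ht]
\centering\small
\caption{Steps in the two proofs}
\label{tab:compare}
\begin{tabular}{p{0.58\textwidth}p{0.33\textwidth}}
\toprule
AK&This article\\
\midrule
Bracketing inequality (Lemma A.2)&Lemma \ref{lem:nested}\\
Case analysis of bracket widths (Theorem 3)&Equation \eqref{eq:identity}\\
Grids for ridge, lasso, and pretest (Lemma 2)&Not needed\\
Uniform integrability (Corollary 1)&$\bar R_\pi\leq\sqrt M$\\
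Uniform Glivenko--Cantelli argument (Lemma 4)&Lemma \ref{lem:nested} with $w=1$\\
Three-term decomposition of CV (Theorem 4)&Theorem \ref{thm:main} with $Y_i=x_{ki}$\\
\bottomrule
\end{tabular}
\end{table}

AK's condition 4 asks that, for each $\epsilon>0$, a single grid $0=\lambda_0<\cdots<\lambda_J=\infty$ satisfy
\[
E_\pi\big[(|X-\mu|+|\mu|)\,|m(X,\lambda_j)-m(X,\lambda_{j-1})|\big]\leq\epsilon
\]
for all $j$ and all $\pi\in\mathcal Q$. This is a real restriction. For pretest with $\mu=0$ and $X=\pm1$ equally likely, the expectation equals one for some $j$, whatever the grid. AK accordingly assume a bounded density for pretest in their Lemma 2. Theorem \ref{thm:main} shows that neither assumption is needed.

Corollary \ref{cor:cv} also completes two points in the 2017 proof of AK's Theorem 4. That proof bounds a cross-product term for each fixed $\lambda$, while the statement has the supremum over $\lambda$ inside the expectation. It also invokes their Lemma 2, whose density assumption is absent from the statement. The theorem is correct as they state it.

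\section{Conclusion}
\label{sec:conclusion}

A monotone shrinkage rule determines, for each fraction $u$, an order in which the observations are shrunk to that fraction of their size. Searching over $\lambda$ only selects a point at which to stop along each of these orders. This is why the worst deviation over all regularization parameters obeys, up to a constant factor, the same bound as the deviation at a single one. The argument relies on independent components and a scalar regularization parameter. With several parameters the sets involved need not be nested, and other methods are required.

\appendix
\renewcommand{\thesection}{A.\arabic{section}}
\bigskip
\centerline{\bf Appendix}

\section{Proofs}

\noindent\textbf{Proof of Proposition \ref{prop:basic}:}
For every $\lambda$,
\[
\bar R_\pi(\widehat\lambda_n)\leq r_n(\widehat\lambda_n)+\bar v_\pi+\Delta_n\leq r_n(\lambda)+\bar v_\pi+\Delta_n\leq\bar R_\pi(\lambda)+2\Delta_n,
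\]
so $\rho_n\leq2\Delta_n$. The other bounds follow because $|L_n(\widehat\lambda_n)-\bar R_\pi(\widehat\lambda_n)|$ and $|\inf_\lambda L_n(\lambda)-\inf_\lambda\bar R_\pi(\lambda)|$ are each at most $\Gamma_n$.\hfill$\square$

\bigskip
\noindent\textbf{Proof of Lemma \ref{lem:nested}:}
Let $(Z_i')$ be an independent copy of $(Z_i)$, and let $\varepsilon_1,\ldots,\varepsilon_n$ be independent fair signs, independent of both. Write $g_i(\lambda)=g(Z_i,\lambda)$ and $g_i'(\lambda)=g(Z_i',\lambda)$. Jensen's inequality, the exchangeability of $Z_i$ and $Z_i'$, and the triangle inequality give, in turn,
\begin{align*}
n\|D_n(g)\|&\leq\Big\|\sup_\lambda\Big|\sum_i\big(g_i(\lambda)-g_i'(\lambda)\big)\Big|\Big\|\\
&=\Big\|\sup_\lambda\Big|\sum_i\varepsilon_i\big(g_i(\lambda)-g_i'(\lambda)\big)\Big|\Big\|
\leq2\Big\|\sup_\lambda\Big|\sum_{i:\,Z_i\in A_\lambda}\varepsilon_iw(Z_i)\Big|\Big\|.
\end{align*}
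Condition on $Z_1,\ldots,Z_n$, and let $E_\varepsilon$ denote expectation over the signs. The index sets $\{i:Z_i\in A_\lambda\}$ are nested, so after a relabeling that does not depend on the signs, each is empty or of the form $\{1,\ldots,j\}$. The last supremum is then at most $S_n^*$, where
\[
S_j=\sum_{i\leq j}\varepsilon_iw(Z_i),\qquad S_j^*=\max_{0\leq i\leq j}|S_i|,\qquad S_0=0.
\]
We bound $S_n^*$ by the standard argument for Doob's inequality. The running maximum increases at step $j$ only if $S_j^*=|S_j|$, and $|S_j|\leq E_\varepsilon\big[|S_n|\,\big|\,\varepsilon_1,\ldots,\varepsilon_j\big]$. Therefore
\[
E_\varepsilon[(S_n^*)^2]\leq2\sum_{j=1}^nE_\varepsilon\big[|S_j|(S_j^*-S_{j-1}^*)\big]\leq2E_\varepsilon\big[|S_n|S_n^*\big].
\]
By Cauchy--Schwarz, $E_\varepsilon[(S_n^*)^2]\leq4E_\varepsilon[S_n^2]=4\sum_iw(Z_i)^2$. Averaging over $Z_1,\ldots,Z_n$ gives $n\|D_n(g)\|\leq2(4nc^2)^{1/2}=4c\sqrt n$.\hfill$\square$

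\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:main}:}
By \eqref{eq:monotone}, $m(x,\lambda)$ lies between $0$ and $x$, and $|m(x,\lambda)|$ is nonincreasing in $\lambda$. If $x=0$, both sides of \eqref{eq:identity} equal $y^2$. Otherwise, let $a=m(x,\lambda)/x\in[0,1]$. The integral in \eqref{eq:identity} is then $\int_0^a2x(ux-y)\,du=(ax-y)^2-y^2$, which proves the identity.

For fixed $u$, the integrand $g_u$ in \eqref{eq:identity} satisfies the conditions of Lemma \ref{lem:nested} with
\[
A_\lambda=\{(x,y):|m(x,\lambda)|>u|x|\},\quad w(x,y)=2ux^2-2xy,\quad c=2(1+u)\sqrt M.
\]
By \eqref{eq:identity} and Fubini's theorem,
\[
D_n(q)\leq\Big|\frac1n\sum_{i=1}^n\big(Y_i^2-E[Y_i^2]\big)\Big|+\int_0^1D_n(g_u)\,du.
\]
Minkowski's inequality now yields
\[
\|D_n(q)\|\leq\sqrt{M/n}+\int_0^18(1+u)\sqrt{M/n}\,du=13\sqrt{M/n}.
\]
For \eqref{eq:l2}, take $Y_i=\mu_i$, noting that $E_\pi[\mu^4]\leq E_\pi[X^4]$ by Jensen's inequality.\hfill$\square$

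\bigskip
\noindent\textbf{Proof of Corollary \ref{cor:risk}:}
Since $m(X,\lambda)$ lies between $0$ and $X$,
\[
\bar R_\pi(\lambda)\leq E_\pi[\mu^2]+E_\pi[(X-\mu)^2]=E_\pi[X^2]\leq\sqrt M.
\]
Thus $\rho_n\leq\min\{2\Delta_n,\sqrt M\}$. Take expectations in Proposition \ref{prop:basic} and use $E_\pi[\Gamma_n]\leq13\sqrt{M/n}$. The last claim follows from $\eta_n\leq2\epsilon+\sqrt M\sup_{\pi\in\mathcal Q}P_\pi(\Delta_n>\epsilon)$, which holds for every $\epsilon>0$.\hfill$\square$

\bigskip
\noindent\textbf{Proof of Corollary \ref{cor:sure}:}
Let $p(\lambda)=E_\pi[(X-\mu)m(X,\lambda)]$, so that $p(\infty)=0$. Because $E_\pi[(X-\mu)^2]=E_\pi[(X-\mu)X]=1$,
\[
\bar R_\pi(\lambda)=E_\pi[(m(X,\lambda)-X)^2]+2p(\lambda)-1.
\]
Hence $\Delta_n\leq D_n(q)+2\sup_\lambda|p_n(\lambda)-p(\lambda)|$, where $D_n(q)$ is formed with $Y_i=X_i$ and has norm at most $13\sqrt{M/n}$.

For Lipschitz $h$, integration by parts gives Stein's identity, $E_\pi[(X-\mu)h(X)]=E_\pi[h'(X)]$. For ridge, it shows that $p=p_n$. For lasso, it shows that $p(\lambda)=P_\pi(|X|>\lambda)$. Lemma \ref{lem:nested} with $w=1$ and $A_\lambda=\{x:|x|>\lambda\}$ then bounds the norm of $\sup_\lambda|p_n(\lambda)-p(\lambda)|$ by $4/\sqrt n$. For pretest,
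\[
m_{PT}(x,\lambda)=m_L(x,\lambda)+\lambda\big(1(x>\lambda)-1(x<-\lambda)\big).
\]
Since $\int_t^\infty v\phi(v)\,dv=\phi(t)=-\int_{-\infty}^tv\phi(v)\,dv$, the second term adds $\lambda(f_\pi(\lambda)+f_\pi(-\lambda))$ to $p(\lambda)$. It follows that $|p_n(\lambda)-p(\lambda)|$ exceeds its value for lasso by at most $2e_n$.\hfill$\square$

\bigskip
\noindent\textbf{Proof of Corollary \ref{cor:cv}:}
By convexity, $E_\pi[X_i^4]\leq M$. Given $(X_i,\mu_i,\sigma_i)$, the held-out measurement has mean $\mu_i$ and variance $\sigma_i^2$, so $E_\pi[r_n(\lambda)]=\bar R_\pi(\lambda)+E_\pi[\sigma^2]$. Thus $\Delta_n=D_n(q)$ with $Y_i=x_{ki}$, and Theorem \ref{thm:main} gives $\|\Delta_n\|\leq13\sqrt{M/n}$. Corollary \ref{cor:risk} then applies with $\eta_n\leq26\sqrt{M/n}$.\hfill$\square$

\end{document}
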